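# Second-Order Asymptotics of the Fidelity-Based Smooth Min-Relative Entropy: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuradha and Wilde determined the second-order asymptotics of the fidelity-based smooth min-relative entropy by reducing the problem to quantum hypothesis testing. Here we give a short direct proof under the same assumptions: finite dimension, a fixed smoothing parameter in $(0,1)$, the usual support condition, and positive relative entropy variance. We construct one contraction from the eigenvectors of the two operators being compared, and we obtain both the upper and the lower bound from it by Hölder's inequality. Apart from standard matrix analysis and one Fourier integral, the only input is the classical Berry–Esseen theorem. The proof also bounds the remainder for $n$ copies from above by $\ln n+O(1)$, which commuting operators attain. Finally, changing one exponent gives the expansions of the smooth sandwiched Rényi relative entropies of all orders in $[1/2,1)\cup(1,\infty]$.

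## I. Introduction

### A. Background

Let $\rho$ be a state and $\sigma$ a positive semi-definite (PSD) operator on a finite-dimensional Hilbert space. One way to quantify their distinguishability is to ask how small the fidelity with $\sigma$ can be made while the fidelity with $\rho$ stays large. This leads to the fidelity-based smooth min-relative entropy, or smooth $F$-min-relative entropy [1], [2]:

$$
D^{\varepsilon}_{\min,F}(\rho\|\sigma):=-\ln\inf_{\tau\in\mathcal D_\le}\{F(\tau,\sigma):F(\tau,\rho)\ge1-\varepsilon\}. \tag{1}
$$

Here $F(\tau,\omega):=\|\sqrt\tau\sqrt\omega\|_1^2$, and $\mathcal D_\le$ is the set of PSD operators with trace at most one.

The main theorem of Nuradha and Wilde [2, Section V] is the expansion

$$
\frac1nD^{\varepsilon}_{\min,F}(\rho^{\otimes n}\|\sigma^{\otimes n})=D(\rho\|\sigma)+\sqrt{\frac{V(\rho\|\sigma)}n}\,\Phi^{-1}(\varepsilon)+O\!\left(\frac{\ln n}n\right), \tag{2}
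$$

valid for $\varepsilon\in(0,1)$, $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and $V(\rho\|\sigma)>0$. In (2), $D$ is the quantum relative entropy, $V$ is the relative entropy variance, and $\Phi$ is the standard normal distribution function.

Their proof passes through other divergences. The lower bound uses the gentle measurement lemma to compare (1) with the hypothesis testing relative entropy. The upper bound first compares (1) with the smooth max-relative entropy, using a refined triangle inequality for the sine distance and a Rényi inequality from [3]. It then reaches hypothesis testing through an inequality proved by a minimax argument in [4]. Both bounds end by invoking the second-order quantum Stein's lemma of Tomamichel and Hayashi [5] and Li [6].

Later work has improved parts of this route. Regula, Lami, and Datta [7] tightened the inequality of [4] by means of matrix geometric means. Cheng and Liu [8] and Lizarribar-Carrillo, Vazquez-Vilar, and Koch [9] compared quantum testing errors with those of the Nussbaum–Szkoła distributions [10], and their bounds together give a short derivation of the testing expansion. A proof of (2) assembled from these results still needs an achievability argument and a converse for hypothesis testing, followed by a conversion to (1) in each direction.

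### B. Contributions

We prove (2) without any intermediate quantum divergence. Proposition 1 bounds (1) on both sides in terms of one tail probability of a classical random variable. Each side takes a few lines, and both come from the same contraction (Lemma 1). The Berry–Esseen theorem then gives (2), with a more precise remainder (Theorem 1). The argument uses no hypothesis testing, data processing, pinching, or minimax theorem, and no result from [2]–[9].

The same contraction gives the expansions found in [2] for the smooth sandwiched Rényi relative entropies, as well as that of the smooth max-relative entropy [5] (Corollary 1).

Several ingredients have precedents.

- The random variable is due to Nussbaum and Szkoła [10]. Our operators $X_f$ are functions of the relative modular operator applied to $\sqrt\rho$; see [11] for the use of that operator in second-order analysis.
- The closest earlier argument is that of Li [6], who builds a test by truncating the eigenvectors of $\rho$ at a threshold on the eigenvalue ratio. Soft thresholds occur in the harmonic-mean bounds of [8].
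- Bounding a norm by writing a positive definite function as a Fourier integral is a standard method of matrix analysis [12].
- Inequality (12) below resembles an estimate for tests in the proof of [4, Theorem 4]. The pairing of Hölder exponents in the Appendix is the one behind [3, Lemma 1].

What we add is a choice of soft threshold for which a single contraction both supplies a good state in (1) and constrains every competitor.

### C. Organization

Section II fixes notation. Section III contains the one-shot bounds, and Section IV derives the expansion from them. We conclude in Section V. The Appendix treats the other Rényi orders.

## II. Preliminaries

### A. Basic Concepts and Notation

Throughout, the Hilbert space is finite dimensional, $\rho$ is a state, and $\sigma$ is PSD with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. Powers and logarithms of PSD operators are taken on their supports. We use natural logarithms; passing to base two, as in [2], divides both sides of (2) by $\ln2$.

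For $q\in[1,\infty]$, let $\|\cdot\|_q$ be the Schatten norm. It is invariant under the adjoint and obeys Hölder's inequality, $\|XY\|_q\le\|X\|_{q_1}\|Y\|_{q_2}$ for $1/q=1/q_1+1/q_2$. The polar decomposition of $X$ gives

$$
\big\|Y\sqrt{XX^\dagger}\big\|_q=\|YX\|_q,\qquad\text{and in particular}\qquad F(XX^\dagger,\omega)=\|\sqrt\omega X\|_1^2 . \tag{3}
$$

### B. Divergences and the Nussbaum–Szkoła Variable

We abbreviate

$$
D:=D(\rho\|\sigma)=\operatorname{Tr}[\rho(\ln\rho-\ln\sigma)],\qquad V:=V(\rho\|\sigma)=\operatorname{Tr}[\rho(\ln\rho-\ln\sigma)^2]-D^2 .
$$

Fix spectral decompositions $\rho=\sum_jr_jP_j$ and $\sigma=\sum_ks_kQ_k$ into rank-one projections, with $r_j,s_k>0$. The support condition says that $\sum_kQ_kP_j=P_j$. Draw the pair $(j,k)$ with probability $r_j\operatorname{Tr}[P_jQ_k]$, and let $Z$ take the value

$$
z_{jk}:=\ln(r_j/s_k).
$$

For a function $f:\mathbb R\to\mathbb R$, define

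$$
X_f:=\sum_{j,k}f(z_{jk})\sqrt{r_j}\,Q_kP_j . \tag{4}
$$

The operators $Q_kP_j$ are orthogonal in the Hilbert–Schmidt inner product, and their squared norms are $\operatorname{Tr}[P_jQ_k]$. Therefore

$$
X_1=\sqrt\rho,\qquad \operatorname{Tr}[X_f^\dagger X_g]=\mathbb E[f(Z)g(Z)]. \tag{5}
$$

For $f(z)=z$ we have $X_f=(\ln\rho-\ln\sigma)\sqrt\rho$, so (5) shows that $Z$ has mean $D$ and variance $V$.

## III. Relating the Smooth $F$-Min-Relative Entropy to a Tail Probability

In this section, we construct the contraction and use it to bound (1) from both sides.

**Lemma 1 (Contraction).** *For all $\gamma,R\in\mathbb R$, the operator*

$$
K:=\sum_{j,k}e^{-|\gamma(z_{jk}-R)|}\,Q_kP_j \tag{6}
$$

*satisfies $\|K\|_\infty\le1$.*

*Proof:* The Cauchy distribution has characteristic function $e^{-|x|}=\int_{\mathbb R}e^{itx}\frac{dt}{\pi(1+t^2)}$. Substituting this into (6) gives

$$
K=\int_{\mathbb R}e^{-i\gamma tR}\,\sigma^{-i\gamma t}\rho^{i\gamma t}\,\frac{dt}{\pi(1+t^2)},
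$$

which is an average of operators of norm at most one. ∎

**Proposition 1 (One-shot bounds).** *Fix $\varepsilon\in(0,1)$, $\delta>0$, and $R\in\mathbb R$, and set $p:=\Pr\{Z>R\}$. Then*

$$
p\le1-\varepsilon-\delta\quad\Longrightarrow\quad D^\varepsilon_{\min,F}(\rho\|\sigma)\le R+2\ln(2/\delta), \tag{7}
$$

$$
p\ge1-\varepsilon\quad\Longrightarrow\quad D^\varepsilon_{\min,F}(\rho\|\sigma)\ge R+\ln(1-\varepsilon). \tag{8}
$$

*Proof:* Take $K$ from Lemma 1 with $\gamma=1/2$, and define the soft thresholds

$$
a(z):=\min\{1,e^{R-z}\},\qquad b(z):=\min\{1,e^{z-R}\}. \tag{9}
$$

We have $\min\{1,e^x\}=e^{x/2}e^{-|x|/2}$ and $e^{z_{jk}/2}=\sqrt{r_j/s_k}$. Comparing the coefficients of $Q_kP_j$ thus gives

$$
X_a=e^{R/2}\sqrt\sigma K, \tag{10}
$$

$$
\sqrt\sigma X_b=e^{-R/2}K\rho . \tag{11}
$$

*Upper bound.* Since $0\le1-a(z)\le\mathbf 1\{z>R\}$, (5) gives $\|X_{1-a}\|_2\le\sqrt p$. Split $\sqrt\rho=X_a+X_{1-a}$. For every $\tau\in\mathcal D_\le$, (10) and Hölder's inequality imply

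$$
\begin{aligned}
\sqrt{F(\tau,\rho)}&\le e^{R/2}\|\sqrt\tau\sqrt\sigma\|_1\|K\|_\infty+\|\sqrt\tau\|_2\|X_{1-a}\|_2\\
&\le e^{R/2}\sqrt{F(\tau,\sigma)}+\sqrt p .
\end{aligned}\tag{12}
$$

If $F(\tau,\rho)\ge1-\varepsilon\ge p+\delta$, it follows that $e^{R/2}\sqrt{F(\tau,\sigma)}\ge\sqrt{1-\varepsilon}-\sqrt p\ge\delta/2$. This proves (7).

*Lower bound.* Suppose that $p\ge1-\varepsilon$, and set $m:=\mathbb E[b(Z)^2]$. Since $\mathbf 1\{z>R\}\le b(z)\le1$, we have $0<p\le m\le\mathbb E[b(Z)]$. By (5), the operator $\tau:=X_bX_b^\dagger/m$ is a state. From (3), (5), and (11),

$$
F(\tau,\rho)=\frac{\|\sqrt\rho X_b\|_1^2}m\ge\frac{|\operatorname{Tr}[\sqrt\rho X_b]|^2}m=\frac{(\mathbb E[b(Z)])^2}m\ge p, \tag{13}
$$

$$
F(\tau,\sigma)=\frac{\|\sqrt\sigma X_b\|_1^2}m=\frac{e^{-R}\|K\rho\|_1^2}m\le\frac{e^{-R}}p . \tag{14}
$$

By (13), $\tau$ is feasible in (1), and so (14) proves (8). ∎

## IV. Second-Order Asymptotics

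What remains is classical. We use the Berry–Esseen theorem in the following form [13, Section XVI.5]. Suppose that $Z$ has mean $D$, variance $V>0$, and a finite third absolute moment, and let $Z_n$ be a sum of $n$ independent copies of $Z$. Then, for all $x\in\mathbb R$,

$$
\left|\Pr\{Z_n\le nD+\sqrt{nV}\,x\}-\Phi(x)\right|\le\frac C{\sqrt n},\qquad C:=\frac{3\,\mathbb E|Z-D|^3}{V^{3/2}}. \tag{15}
$$

Our variable $Z$ takes finitely many values, so $C$ is finite. Asymptotic statements below refer to $n\to\infty$ with all other parameters fixed.

**Theorem 1.** *Let $\rho$ be a state and $\sigma$ a PSD operator on a finite-dimensional space, with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $V>0$. For every $\varepsilon\in(0,1)$, the expansion (2) holds. More precisely, there is a constant $c$ such that, for all sufficiently large $n$,*

$$
-c\le D^\varepsilon_{\min,F}(\rho^{\otimes n}\|\sigma^{\otimes n})-nD-\sqrt{nV}\,\Phi^{-1}(\varepsilon)\le\ln n+c . \tag{16}
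$$

*Proof:* Use the product spectral decompositions of $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. The probabilities $r_j\operatorname{Tr}[P_jQ_k]$ multiply and the values $z_{jk}$ add, so the random variable associated with this pair is $Z_n$. For $u\in(0,1)$, put $R_n(u):=nD+\sqrt{nV}\,\Phi^{-1}(u)$. By (15),

$$
\left|\Pr\{Z_n>R_n(u)\}-(1-u)\right|\le C/\sqrt n .
$$

For large $n$, we may therefore apply (8) with $u=\varepsilon-C/\sqrt n$, and (7) with $u=\varepsilon+(C+1)/\sqrt n$ and $\delta=1/\sqrt n$. This gives

$$
R_n\!\left(\varepsilon-\frac C{\sqrt n}\right)+\ln(1-\varepsilon)\le D^\varepsilon_{\min,F}(\rho^{\otimes n}\|\sigma^{\otimes n})\le R_n\!\left(\varepsilon+\frac{C+1}{\sqrt n}\right)+\ln(4n).
$$

Since $\Phi^{-1}$ is continuously differentiable near $\varepsilon$, both values of $R_n$ equal $R_n(\varepsilon)+O(1)$. This proves (16), and dividing by $n$ gives (2). ∎

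**Remark 1 (Sharpness of the upper bound).** If $\rho$ and $\sigma$ in Theorem 1 commute, then the middle expression in (16) equals $\ln n+O(1)$. To see this, work in a common eigenbasis and form the operators (4) for the $n$-copy pair. Set

$$
R:=R_n(\varepsilon-C/\sqrt n),\qquad h(z):=\mathbf 1\{z>R\},\qquad p:=\mathbb E[h(Z_n)]\ge1-\varepsilon .
$$

The state $\tau:=X_hX_h^\dagger/p$ is feasible by the calculation in (13). Commutativity makes $\sqrt{\sigma^{\otimes n}}X_h$ PSD, so its trace norm equals its trace. Hence

$$
\sqrt{p\,F(\tau,\sigma^{\otimes n})}=\mathbb E\big[e^{-Z_n/2}h(Z_n)\big]\le\sum_{\ell=0}^\infty e^{-(R+\ell)/2}\Pr\{\ell<Z_n-R\le\ell+1\}.
$$

By (15), each probability in the sum is at most $((2\pi V)^{-1/2}+2C)/\sqrt n$. Thus $F(\tau,\sigma^{\otimes n})=O(e^{-R}/n)$, which gives the matching lower bound.

We next state the extension to other orders. For $\alpha\in[1/2,1)\cup(1,\infty]$ and $\tau\in\mathcal D_\le$, the sandwiched Rényi relative entropy can be written as

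$$
\widetilde D_\alpha(\tau\|\sigma)=-\frac1\gamma\ln\|\sigma^\gamma\sqrt\tau\|_{2\alpha},\qquad\gamma:=\frac1{2\alpha}-\frac12, \tag{17}
$$

except that it is $+\infty$ when $\alpha>1$ and $\operatorname{supp}\tau\not\subseteq\operatorname{supp}\sigma$. As in [2], the smooth version $\widetilde D^\varepsilon_\alpha(\rho\|\sigma)$ optimizes this quantity over $\tau\in\mathcal D_\le$ with $F(\tau,\rho)\ge1-\varepsilon$. One takes the supremum for $\alpha<1$ and the infimum for $\alpha>1$. The order $1/2$ gives (1), and the order $\infty$ gives the smooth max-relative entropy.

**Corollary 1 (Other Rényi orders).** *Let $\rho$ be a state and $\sigma$ a PSD operator on a finite-dimensional space, with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. For fixed $\varepsilon\in(0,1)$ and $\alpha\in[1/2,1)\cup(1,\infty]$,*

$$
\frac1n\widetilde D^\varepsilon_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=D\pm\sqrt{\frac Vn}\,\Phi^{-1}(\varepsilon)+O\!\left(\frac{\ln n}n\right), \tag{18}
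$$

*with the plus sign for $\alpha<1$ and the minus sign for $\alpha>1$.*

*Proof:* Repeat the preceding argument with the value of $\gamma$ in (17). The Appendix gives the details. ∎

**Remark 2 (Normalized smoothing).** The states constructed in Proposition 1 and in the Appendix have unit trace. All of the results above therefore also hold when the smoothing is restricted to normalized states.

## V. Conclusion

We derived the second-order expansion of the smooth $F$-min-relative entropy from the two factorizations (10) and (11) of one contraction, together with the Berry–Esseen theorem. The same reasoning covers the smooth sandwiched Rényi relative entropies of orders in $[1/2,1)\cup(1,\infty]$. For order $1/2$ and $V>0$, it identifies the third-order term when $\rho$ and $\sigma$ commute. We have not determined that term for noncommuting pairs, where (16) places it between a constant and $\ln n+O(1)$.

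## Appendix: Proof of Corollary 1

Let $\gamma\in[-1/2,1/2]\setminus\{0\}$ be as in (17). Call $\tau\in\mathcal D_\le$ *admissible* if $F(\tau,\rho)\ge1-\varepsilon$ and, when $\alpha>1$, also $\operatorname{supp}\tau\subseteq\operatorname{supp}\sigma$. For either sign of $\gamma$, the definition reads

$$
\gamma\,\widetilde D^\varepsilon_\alpha(\rho\|\sigma)=-\ln\inf_{\tau\text{ admissible}}\|\sigma^\gamma\sqrt\tau\|_{2\alpha}. \tag{19}
$$

Fix $R\in\mathbb R$, take $K$ from Lemma 1, and set

$$
p:=\Pr\{\gamma(Z-R)>0\},\qquad a(z):=\min\{1,e^{-2\gamma(z-R)}\},\qquad b(z):=\min\{1,e^{2\gamma(z-R)}\}.
$$

As before, $\|X_{1-a}\|_2\le\sqrt p$, and $m:=\mathbb E[b(Z)^2]$ satisfies $p\le m\le\mathbb E[b(Z)]$. Comparing the coefficients of $Q_kP_j$ gives

$$
X_a=e^{\gamma R}\sigma^\gamma K\rho^{1/2-\gamma},\qquad\sigma^\gamma X_b=e^{-\gamma R}K\rho^{1/2+\gamma}. \tag{20}
$$

Let $q\in[1,\infty]$ be the Hölder conjugate of $2\alpha$. Then $1/(2\alpha)=1/2+\gamma$ and $1/q=1/2-\gamma$, so that

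$$
\|\rho^{1/2+\gamma}\|_{2\alpha}=\|\rho^{1/2-\gamma}\|_q=1 .
$$

*One-shot bounds.* Split $\sqrt\rho=X_a+X_{1-a}$ and apply Hölder's inequality with the first identity in (20). For every $\tau\in\mathcal D_\le$, this yields

$$
\sqrt{F(\tau,\rho)}\le e^{\gamma R}\|\sigma^\gamma\sqrt\tau\|_{2\alpha}+\sqrt p .
$$

Together with (19), it shows that for $\delta>0$,

$$
p\le1-\varepsilon-\delta\quad\Longrightarrow\quad\gamma\big(\widetilde D^\varepsilon_\alpha(\rho\|\sigma)-R\big)\le\ln(2/\delta). \tag{21}
$$

Now suppose that $p\ge1-\varepsilon$. The state $\tau:=X_bX_b^\dagger/m$ is supported in $\operatorname{supp}\sigma$ by (4), and it satisfies (13), so it is admissible. By (3) and the second identity in (20),

$$
\|\sigma^\gamma\sqrt\tau\|_{2\alpha}=\frac{e^{-\gamma R}\|K\rho^{1/2+\gamma}\|_{2\alpha}}{\sqrt m}\le\frac{e^{-\gamma R}}{\sqrt p}.
$$

Therefore

$$
p\ge1-\varepsilon\quad\Longrightarrow\quad\gamma\big(\widetilde D^\varepsilon_\alpha(\rho\|\sigma)-R\big)\ge\tfrac12\ln(1-\varepsilon). \tag{22}
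$$

*Asymptotics for $V>0$.* Let $\eta:=\operatorname{sgn}\gamma$, and now put $R_n(u):=nD+\eta\sqrt{nV}\,\Phi^{-1}(u)$. Applying (15) to $\eta Z$ shows that $\Pr\{\gamma(Z_n-R_n(u))>0\}$ is within $C/\sqrt n$ of $1-u$. For large $n$, use (22) with $u=\varepsilon-C/\sqrt n$, and (21) with $u=\varepsilon+(C+1)/\sqrt n$ and $\delta=1/\sqrt n$. Both thresholds equal $R_n(\varepsilon)+O(1)$. Hence, for some constant $c$,

$$
-c\le\gamma\Big(\widetilde D^\varepsilon_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})-R_n(\varepsilon)\Big)\le\tfrac12\ln n+c .
$$

Dividing by $\gamma n$ gives (18).

*Asymptotics for $V=0$.* In this case $Z_n=nD$ almost surely. The threshold $R=nD$ has $p=0$, so (21) applies with $\delta=1-\varepsilon$. The threshold $R=nD-\eta$ has $p=1$, so (22) applies. Thus $\widetilde D^\varepsilon_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=nD+O(1)$, which again gives (18). ∎
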